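# Empirical evolution equations with nonsmooth and unbounded vector fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the vector field of an evolution equation is estimated from data, the delta method of Wei and Panaretos (2018) gives the limit law of the estimated solution. It asks that the field be locally Lipschitz, that it be Fréchet differentiable along the solution, and that its estimator obey a uniform limit theorem. We show that none of these is needed. For one-sided Lipschitz fields, which may be discontinuous, set-valued or unbounded, it suffices that the *flow* be differentiable along the solution. Outside Hilbert space we add a range condition, which cannot be dropped. For Lipschitz fields our condition is also necessary, and it holds automatically at almost every initial condition precisely in those separable spaces that have the Radon–Nikodým property. It is likewise automatic for semilinear parabolic equations with an arbitrary Lipschitz nonlinearity. For sample averages in Hilbert space we prove asymptotic normality and bootstrap consistency with continuity in quadratic mean in place of the Donsker property.

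**Keywords and phrases:** Bootstrap, delta method, dissipative operator, heat flow, integral curve, subgradient flow.

## 1. Introduction

Let $v_0$ be a vector field on a Banach space $\mathcal X$. The evolution equation

$$\dot\gamma=v_0(\gamma)\quad\text{and}\quad\gamma(0)=x_0\tag{1.1}$$

determines an *integral curve* $\gamma_0$. In statistical problems $v_0$ is available only through an estimator $\hat v_n$, and solving (1.1) with $\hat v_n$ produces an *empirical integral curve* $\hat\gamma_n$. Fibre tracts, training paths of gradient methods and diffusions through an estimated medium all arise in this way. Wei and Panaretos (2018), henceforth WP, formulated the general problem. Their main result, Theorem 1, assumes that $v_0$ is locally Lipschitz, that it is Fréchet differentiable at every point of $\gamma_0$, and that $r_n(\hat v_n-v_0)$ converges weakly to a process $\mathbb G$, uniformly on an open set. It identifies the limit of $r_n(\hat\gamma_n-\gamma_0)$ as the solution of

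$$\dot\xi=Dv_0(\gamma_0)\xi+\mathbb G(\gamma_0)\quad\text{and}\quad\xi(0)=0.\tag{1.2}$$

Other work has varied the estimator and the time horizon. Koltchinskii, Sakhanenko and Cai (2007) treat kernel estimators with vanishing bandwidth, for which Arias-Castro and Qiao (2026) and Chang, Hu and Mostajeran (2026) construct confidence bands. Dombry and Duchamps (2026) treat kernel gradient flow and boosting. Li and Giessing (2026) obtain a limit theorem on $[0,\infty)$ for eventually contracting gradient flows in $\mathbb R^d$. All of these linearise a differentiable population field. This leaves out nonsmooth penalties, which make $v_0$ discontinuous, and differential operators, which make it unbounded. The uniform limit theorem is restrictive too: we shall see that it fails for quantile regression on a Brownian covariate.

On the deterministic side, the Alekseev–Gröbner formula expresses the effect of a perturbation through the derivative of the flow, for continuously differentiable fields (Jentzen, Lindner and Pušnik, 2018). Díaz and Díaz (2026) consider a different variation-of-constants formula for accretive operators. Nonsmooth sensitivity results are known for structured classes, including semismooth and path differentiable fields (Pang and Stewart, 2009; Marx and Pauwels, 2022), obstacle problems (Christof, 2019) and polyhedral sweeping processes (Brokate and Christof, 2025). In $\mathbb R^d$, flows of Sobolev fields with bounded divergence are differentiable in measure over the initial condition (Le Bris and Lions, 2004).

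We prove a delta method for general dissipative fields in which the field is never differentiated (Section 2). Only the unperturbed flow needs a derivative, and only along $\gamma_0$. In the Lipschitz setting of WP this condition is necessary and sufficient. We then justify the bootstrap without any uniform limit theorem for the field (Section 3), and show that for large classes of equations the remaining differentiability condition holds by itself at almost every initial condition (Section 4). Functional quantile regression, the lasso and reaction–diffusion equations serve as illustrations (Section 5). Appendix A records background material, and Appendix B contains the proofs.

## 2. Limit theory for the integral curve

Our hypotheses fall into two groups. Assumptions A1–A3 concern the population equation, while B1 and B2 are alternative conditions on the estimator.

### 2.1. Notation

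The real Banach space $\mathcal X$ is separable unless stated otherwise. Put $I=[0,T]$, $L^p=L^p(I,\mathcal X)$ and $\mathcal C=C(I,\mathcal X)$, with norms $\|\cdot\|_p$ and $\|\cdot\|_\infty$. A Lipschitz map $\phi$ is *directionally differentiable* at $x$ if $\{\phi(x+\varepsilon\theta)-\phi(x)\}/\varepsilon$ converges as $\varepsilon\downarrow0$ for every $\theta$. It is *Gâteaux differentiable* there if the limit is also linear in $\theta$. For Lipschitz maps both notions obey the chain rule.

Weak convergence is understood as in van der Vaart and Wellner (1996), with outer probabilities and tight limits. Gaussian laws may be degenerate or have nonzero mean. Properties required of an estimator need only hold with probability tending to one, and $r_n\to\infty$ throughout.

A *vector field* $w$ assigns to each $x$ a possibly empty set $w(x)\subset\mathcal X$. For $\omega\ge0$, it is *$\omega$-dissipative* if

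$$\|x-x'-\lambda(y-y')\|\ge(1-\lambda\omega)\|x-x'\|\quad\text{for all }y\in w(x),\ y'\in w(x'),\ \lambda>0.$$

Lipschitz maps have this property. In Hilbert space it is the one-sided Lipschitz condition $\langle x-x',y-y'\rangle\le\omega\|x-x'\|^2$. Given a forcing $g\in L^1$, a *strong solution* of

$$\dot u\in w(u)+g\tag{2.1}$$

is a curve in $W^{1,1}(I,\mathcal X)$ satisfying (2.1) almost everywhere. A *solution* is a uniform limit of strong solutions whose forcings converge to $g$ in $L^1$.

### 2.2. Asymptotics for dissipative fields

**Assumption A1.** The field $v_0$ is $\omega$-dissipative, and (2.1) with $w=v_0$ has a solution for every initial point and every $g\in L^1$.

This covers Lipschitz fields, semilinear equations and densely defined maximal monotone equations (Appendix A). Solutions are unique. Let $\Phi_t(x)$ be the unforced solution started at $x$, so that $\gamma_0(t)=\Phi_t(x_0)$. Let $\gamma^g$ be the solution from $x_0$ with forcing $g$, and set

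$$R_\varepsilon g=(\gamma^{\varepsilon g}-\gamma_0)/\varepsilon.$$

By Lemma 1, the maps $\Phi_t$ and $R_\varepsilon:L^1\to\mathcal C$ are Lipschitz with constant $K=e^{\omega T}$.

**Assumption A2.** There is a set $J\subset I$ of full measure such that, for all $s<t$ in $J$, the map $\Phi_{t-s}$ has a Gâteaux derivative $U(t,s)$ at $\gamma_0(s)$.

**Assumption A3.** Either $\mathcal X$ is a Hilbert space, or every $U(t,s)$ has dense range.

Under A2 we define

$$Rg(t)=\int_0^tU(t,s)g(s)\,ds,\qquad t\in J.$$

The integrand is measurable because $U(t,\cdot)\theta$ is a pointwise limit of continuous functions. The first condition on the estimator is that of WP.

**Assumption B1.** On an open set $\mathcal U\supset\gamma_0(I)$ we have $\hat v_n=v_0+\mathbb G_n/r_n$, where $\mathbb G_n$ is single-valued and strongly measurable along continuous curves. Further, $\mathbb G_n\xrightarrow{d}\mathbb G$ in $l^\infty(\mathcal U,\mathcal X)$, and almost surely $\mathbb G$ is continuous at every point of $\gamma_0(I)$.

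Here $\hat\gamma_n:I\to\mathcal U$ is any curve from $x_0$ that solves (2.1) for $v_0$ with forcing $\mathbb G_n\circ\hat\gamma_n/r_n$. We write $G_n=\mathbb G_n\circ\gamma_0$ and $G=\mathbb G\circ\gamma_0$.

**Assumption B2.** The field $\hat v_n$ is $\omega_n$-dissipative with $\omega_n=O_P(1)$, and $\hat\gamma_n$ is its unforced solution from $x_0$. There are $G_n\xrightarrow{d}G$ in $L^1$ such that, for each fixed $g\in\mathcal C$, the curve $\gamma^{g/r_n}$ solves

$$\dot u\in\hat v_n(u)+(g-G_n^g)/r_n\quad\text{for some }G_n^g\text{ with }\|G_n^g-G_n\|_1=o_P(1).$$

For single-valued fields, $G_n^g$ is just $r_n(\hat v_n-v_0)$ evaluated along $\gamma^{g/r_n}$. Thus B2 examines the estimation error along one deterministic curve at a time, and a variance calculation can verify it.

Since the limit may jump, we must choose the space in which convergence takes place. Let $\mathbb D$ be $L^p$ with $1\le p<\infty$, or $\mathcal X^k$ with curves evaluated at fixed times $t_1,\dots,t_k\in J$. If $R_\varepsilon g$ converges uniformly for every $g$, we also allow $\mathbb D=\mathcal C$, and $Rg$ then denotes the continuous limit.

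**Theorem 1.** *Suppose A1 holds, together with B1 or B2.*

*(i) In $\mathcal C$, $r_n(\hat\gamma_n-\gamma_0)=R_{1/r_n}G_n+o_P(1)$.*

*(ii) If A2 and A3 hold, then*

$$r_n(\hat\gamma_n-\gamma_0)=RG_n+o_P(1)\xrightarrow{d}\xi=RG\quad\text{in }\mathbb D,\tag{2.2}$$

*and $\xi$ is Gaussian whenever $G$ is.*

*(iii) If $\mathcal X$ is a Hilbert space and the derivatives in A2 exist only directionally, then $Rg(t):=\lim_{\varepsilon\downarrow0}R_\varepsilon g(t)$ exists for all $g\in L^1$ and $t\in J$. Relation (2.2) holds for this possibly nonlinear $R$.*

Assumption A3 cannot be deleted. The next example rests on an observation of Crandall and Liggett (1971): in the maximum norm, different dissipative fields can have the same flow.

**Example 1.** Give $\mathbb R^2$ the maximum norm, let $\operatorname{Sgn}$ be the subdifferential of $|\cdot|$, and put

$$v_0(x)=\{(-\sigma,\sigma^3):\sigma\in\operatorname{Sgn}(x_1-x_2)\}.$$

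This field is $0$-dissipative. Indeed, if $y,y'$ correspond to $\sigma>\sigma'$, subtracting $\lambda(y-y')$ from $x-x'$ raises its larger coordinate and lowers its smaller one. To solve (2.1), solve the scalar equation $\dot\rho\in-2\operatorname{Sgn}(\rho)+g_1-g_2$ for $\rho=u_1-u_2$, and recover $\sigma$ from $\sigma+\sigma^3=g_1-g_2-\dot\rho$. So A1 holds.

Take $x_0=0$. Near $0$, the map $\Phi_t$ with $t>0$ replaces both coordinates by their average. Hence A2 holds, and $Rg=0$ for $g\equiv(1,-1)$. However, $\gamma^{\varepsilon g}(t)=t(\varepsilon-\sigma)(1,1)$ with $\sigma+\sigma^3=2\varepsilon$, so $R_\varepsilon g(t)\to-t(1,1)$. Thus (2.2) fails for $\mathbb G_n\equiv(1,-1)$.

### 2.3. Asymptotics for Lipschitz fields

We now return to the setting of WP. Here $\mathcal X$ need not be separable, and $v_0$ is single-valued and locally Lipschitz on an open set containing $\gamma_0(I)$. For bounded measurable $u$ define

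$$Q_\varepsilon u(t)=\frac1\varepsilon\int_0^t\{v_0(\gamma_0(s)+\varepsilon u(s))-v_0(\gamma_0(s))\}\,ds.$$

**Theorem 2.** *The following are equivalent.*

*(a) For every $t\in I$, $\Phi_t$ is Gâteaux differentiable at $x_0$.*

*(b) For every $t\in I$, the map $x\mapsto\int_0^tv_0(\gamma_0(s)+x)\,ds$ is Gâteaux differentiable at $0$.*

*(c) For every rate $r_n$ and every estimator satisfying B1, $r_n(\hat\gamma_n-\gamma_0)$ converges weakly in $\mathcal C$, and the limit is Gaussian whenever $\mathbb G$ is.*

*In that case A2 and A3 hold, $\mathbb D=\mathcal C$ is allowed, and $Q_\varepsilon$ converges pointwise on $\mathcal C$ to a linear operator $Q$. The limit in (c) is $(\mathrm{Id}-Q)^{-1}\int_0^\cdot G$.*

By dominated convergence, (b) holds if $v_0$ is Gâteaux differentiable at $\gamma_0(t)$ for almost every $t$, and the limit then solves (1.2). This recovers Theorem 1 of WP in the uniform norm. They state it in the $C^1$ norm, which follows from the equation when $v_0$ is continuously differentiable. That stronger form does need an extra assumption: for $v_0(x)=2+x^2\sin(1/x)$, $x_0=-1/2$, $T=1$ and $\mathbb G\equiv1$, the solution of (1.2) is not $C^1$.

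Condition (b) also suffices in the second regime of WP, where only the integrated error converges.

**Corollary 1.** *Suppose (b) holds, and that $\hat v_n$ is Lipschitz with constant $O_P(1)$ on a fixed neighbourhood of $\gamma_0(I)$. Put*

$$\eta_n^x(t)=r_n\int_0^t(\hat v_n-v_0)(\gamma_0(s)+x/r_n)\,ds.$$

*If $\eta_n^0$ converges weakly in $\mathcal C$, and $\eta_n^x(t)=\eta_n^0(t)+o_P(1)$ for each $x$ and $t$, then $r_n(\hat\gamma_n-\gamma_0)=(\mathrm{Id}-Q)^{-1}\eta_n^0+o_P(1)$ in $\mathcal C$.*

This contains Theorem 2 of WP, which assumes a uniformly continuous $Dv_0$ and uniformly consistent $\hat v_n$ and $D\hat v_n$.

## 3. Bootstrapping without a Donsker class

Let $\mathcal X$ be a Hilbert space and let $Z_1,\dots,Z_n$ be independent with law $P$. Let $a$ be a known field, possibly zero, such that $-a$ is maximal monotone with dense domain. For each $z$, let $F(\cdot,z)$ be a field with nonempty values such that $\omega(z)\mathrm{Id}-F(\cdot,z)$ is maximal monotone, where $\omega(z)\ge0$ is $P$-integrable. The negative subdifferential of any continuous convex loss qualifies, as does any map with an integrable Lipschitz constant. Fix a jointly measurable selection $f(x,z)\in F(x,z)$.

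**Assumption B3.** For every $x$, $P\|f(x,\cdot)\|^2<\infty$ and $P\|f(y,\cdot)-f(x,\cdot)\|^2\to0$ as $y\to x$.

The population, empirical and bootstrap fields are

$$v_0=a+Pf,\qquad\hat v_n=a+\frac1n\sum_{i=1}^nF(\cdot,Z_i),\qquad\hat v_n^\circ=a+\frac1n\sum_{i=1}^nW_{ni}F(\cdot,Z_i).$$

All three satisfy A1 by fact (F1) of Appendix A. The weights are independent of the data. They are either multinomial, with $c=1$, or of the form $\psi_i/\bar\psi$ for i.i.d. positive $\psi_i$ of finite nonzero variance, with $c=E\psi_1/\operatorname{sd}(\psi_1)$. We write $\xrightarrow[W]{p}$ for convergence in probability of the conditional law given the data, in the bounded Lipschitz metric.

**Theorem 3.** *Suppose A2 and B3 hold. Then there is a centred Gaussian $\xi$ such that*

$$\sqrt n(\hat\gamma_n-\gamma_0)\xrightarrow{d}\xi\quad\text{and}\quad\sqrt n\,c\,(\hat\gamma_n^\circ-\hat\gamma_n)\xrightarrow[W]{p}\xi\quad\text{in }\mathbb D.$$

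Unless $\xi=0$, its norm has a continuous law, so bootstrap quantiles of $c\|\hat\gamma_n^\circ-\hat\gamma_n\|_{\mathbb D}$ give confidence balls with asymptotically exact coverage. Monotonicity takes the place of entropy conditions here, much as convexity does for finite-dimensional M-estimators (Niemiro, 1992). That it yields a root-$n$ *bound* for gradient paths is known (Amir, Livni and Srebro, 2022; Li and Giessing, 2026, Proposition 1).

## 4. Almost-everywhere asymptotics

We next ask when A2 and A3 can be omitted. A statement holds for *almost every* $x_0$ if it holds outside a Borel set that is null for every nondegenerate Gaussian measure. In $\mathbb R^d$ this is the Lebesgue notion. Recall that reflexive spaces and separable dual spaces have the Radon–Nikodým property (RNP).

**Theorem 4.** *Suppose $\mathcal X$ has the RNP and A1 holds. For almost every $x_0$, the map $\Phi_t$ is Gâteaux differentiable at $x_0$ for almost every $t$. If these derivatives have dense range, then A2 and A3 hold.*

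*Suppose in addition that $v_0=L+b$, where $b:\mathcal X\to\mathcal X$ is Lipschitz and either*

*(i) $L$ generates a strongly continuous group, or*

*(ii) $\mathcal X$ is a Hilbert space and $L$ is self-adjoint and bounded above.*

*Then, for almost every $x_0$, A2 and A3 hold and $\mathbb D=\mathcal C$ is allowed.*

Case (i) includes $L=0$ as well as wave and Schrödinger equations, and case (ii) includes parabolic equations. For Lipschitz fields in $\mathbb R^d$ the conclusion is a standard consequence of the theorems of Rademacher and Fubini, since the flow preserves null sets. That reasoning is unavailable in infinite dimensions. The heat flow on a torus, for instance, sends the whole space into a null set.

**Corollary 2.** *A separable Banach space has the RNP if and only if, for every locally Lipschitz field on it, statement (c) of Theorem 2 holds at almost every $x_0$ whose integral curve exists on $I$.*

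## 5. Applications

Each example below violates a hypothesis of Theorem 1 of WP. The first has no uniform limit theorem, the second has a discontinuous field, and the third has an unbounded one.

### 5.1. Functional quantile regression

Let $Z=(X,Y)$, where $X$ takes values in a Hilbert space, $E\|X\|^2<\infty$, and $Y$ has a uniformly bounded conditional density. The subgradient flow of the check loss at level $\tau$ corresponds to $a=0$ and

$$f(x,Z)=(\tau-\mathbf 1\{Y<\langle x,X\rangle\})X.$$

Assumption B3 holds by dominated convergence, and $v_0$ is Lipschitz. Theorems 3 and 4 therefore give asymptotic normality and bootstrap bands in $\mathcal C$ for almost every $x_0$. If the conditional densities are continuous, then $v_0$ is Gâteaux differentiable, and Theorem 2 extends this to every $x_0$. A uniform limit theorem can fail even in the simplest model.

**Proposition 1.** *Let $X$ be Brownian motion in $\mathcal X=L^2[0,1]$, and let $Y$ be standard normal and independent of $X$. Then $n^{-1/2}\sum_i\{f(\cdot,Z_i)-Pf\}$ has no tight weak limit in $l^\infty(\mathcal U,\mathcal X)$ for any nonempty open $\mathcal U$.*

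### 5.2. Lasso flows

In $\mathbb R^d$ take $f(x,Z)=(Y-\langle x,X\rangle)X$ and $a=-\lambda\partial|\cdot|_1$ with $\lambda>0$. Finite fourth moments give B3. For illustration let $EXX^\top=\mathrm{Id}$ and $\beta=EXY$, so that the coordinates of the population flow solve

$$\dot u_j\in\beta_j-u_j-\lambda\operatorname{Sgn}(u_j).$$

Let $t_j\in[0,\infty]$ be the first zero of the $j$th coordinate of $\gamma_0$, and let $J=I\setminus\{t_1,\dots,t_d\}$.

If $|\beta_j|<\lambda$, the coordinate stays at zero after $t_j$, and $U_{jj}(t,s)=e^{s-t}\mathbf 1\{t<t_j\}$. If $|\beta_j|>\lambda$, it passes through zero, and

$$U_{jj}(t,s)=e^{s-t}\left(\frac{|\beta_j|-\lambda}{|\beta_j|+\lambda}\right)^{\mathbf 1\{s<t_j<t\}}.$$

The ratio of speeds is the classical saltation factor (Aizerman and Gantmakher, 1958). Off-diagonal entries vanish. So Theorem 3 applies at every $x_0$ when no $|\beta_j|$ equals $\lambda$, and the Gaussian limit may jump at the times $t_j$.

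If $\beta_j=\lambda$, a coordinate starting slightly below zero reaches zero and stops. After that time the directional derivative is $\theta_j\mapsto e^{s-t}\max(\theta_j,0)$. Part (iii) of Theorem 1 still gives a limit law, but A2 fails on an open set of initial conditions. Hence the range condition in Theorem 4 cannot be omitted.

### 5.3. Heat flows with reaction

Let $\mathcal X=L^2(\mathbb T^d)$ and $v_0(u)=\nabla\cdot(\Sigma\nabla u)+b(u)$ for $u\in H^2$. Here $\Sigma$ is a $C^1$ field of positive definite matrices and $b:\mathcal X\to\mathcal X$ is Lipschitz. Let $\hat v_n$ use a symmetric estimator $\hat\Sigma_n$ for which $\sqrt n(\hat\Sigma_n-\Sigma)$ has a Gaussian limit in $C^1$.

Take $x_0\in H^1$ and $g\in\mathcal C$. By fact (F3), $\gamma_0$ and $\gamma^{\varepsilon g}$ are strong solutions in $L^2(I,H^2)$, and their distance in that space is $O(\varepsilon)$. So B2 holds with

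$$G_n=\nabla\cdot\{\sqrt n(\hat\Sigma_n-\Sigma)\nabla\gamma_0\},\qquad\|G_n^g-G_n\|_1=O_P(n^{-1/2}).$$

By Theorems 1 and 4, $\sqrt n(\hat\gamma_n-\gamma_0)$ is asymptotically Gaussian in $\mathcal C$ for all $x_0\in H^1$ outside a null set. In particular this holds almost surely when $x_0$ is drawn from a nondegenerate Gaussian law carried by $H^1$. If $b=0$, the flow is linear and there is no exceptional set.

## 6. Future work

Our time horizon is finite, so the results do not subsume the infinite-horizon theorem of Li and Giessing (2026). Nor have we treated uniformity in a bandwidth. It would be useful to have both without smoothness. Finally, we have proved that differentiability of the flow is necessary only for Lipschitz fields. An exact criterion for all dissipative fields remains to be found.

## Appendix A: Dissipative equations in Banach spaces

For $\delta>0$ put $[z,g]_\delta=(\|z+\delta g\|-\|z\|)/\delta$. As $\delta\downarrow0$ this decreases to a limit $[z,g]$, which is subadditive in $g$. The following estimates are classical (Bénilan, 1972; Brézis, 1973).

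**Lemma 1.** *Let $w$ be $\omega$-dissipative. Let $z$ be the difference of two solutions of (2.1), and $g$ the difference of their forcings. For $s\le t$ and $\delta>0$,*

$$\|z(t)\|\le\|z(s)\|+\int_s^t\big(\omega\|z\|+[z,g]_\delta\big),\tag{A.1}$$

$$\|z(t)\|\le e^{\omega(t-s)}\Big(\|z(s)\|+\int_s^t\|g\|\Big).\tag{A.2}$$

*In Hilbert space, also*

$$\|z(t)\|^2\le\|z(s)\|^2+2\int_s^t\big(\omega\|z\|^2+\langle z,g\rangle\big).\tag{A.3}$$

*Proof.* The inequalities pass to limits, so we may take strong solutions. Almost everywhere $\frac d{dt}\|z\|=-[z,-\dot z]$. Dissipativity gives

$$-\omega\|z\|\le[z,g-\dot z]\le[z,g]_\delta+[z,-\dot z].$$

This proves (A.1), and Grönwall's inequality gives (A.2). For (A.3), differentiate $\|z\|^2$. □

We also use four standard facts.

**(F1)** In Hilbert space, if $\omega\mathrm{Id}-w$ is maximal monotone, then (2.1) is solvable for every $g\in L^1$ from every point in the closure of the domain, and this closure is convex. A continuous, everywhere defined monotone map is maximal. A sum of two maximal monotone operators is maximal if one of them is everywhere defined (Brézis, 1973, Chapters II and III).

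**(F2)** Suppose $L$ generates a strongly continuous semigroup with $\|e^{tL}\|\le e^{\omega t}$, a bound that an equivalent norm always achieves. If $b$ is Lipschitz, then $L+b$ satisfies A1, and its solutions are given by Duhamel's formula. Strong approximants are obtained by approximating the initial point from the domain of $L$, and $b(u)+g$ by $C^1$ curves.

**(F3)** Let $A\ge0$ be self-adjoint and $p\in L^2$. The solution of $\dot y=-Ay+p$ has $\dot y$ and $Ay$ square integrable on $[s,T]$ for every $s>0$. There, $\|A^{1/2}y\|^2$ is absolutely continuous with derivative $2\langle Ay,\dot y\rangle$. If $y(0)$ is in the domain of $A^{1/2}$, then $\|\dot y\|_2+\|Ay\|_2\le C(\|A^{1/2}y(0)\|+\|p\|_2)$ (Brézis, 1973, Theorem 3.6 and Lemma 3.3).

**(F4)** A Lipschitz map from a separable Banach space into a space with the RNP is Gâteaux differentiable almost everywhere. A space without the RNP contains a nowhere differentiable Lipschitz curve defined on $(0,1)$ (Benyamini and Lindenstrauss, 2000, Theorems 6.42 and 5.21).

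## Appendix B: Proofs

*Proof of Theorem 1.* We use Lemmas 2–4, which are established below.

Under B1, $r_n(\hat\gamma_n-\gamma_0)=R_{1/r_n}(\mathbb G_n\circ\hat\gamma_n)$. Since $\mathbb G_n$ is uniformly $O_P(1)$, it follows that $\|\hat\gamma_n-\gamma_0\|_\infty=o_P(1)$. The map $(\Gamma,u)\mapsto\|\Gamma\circ u-\Gamma\circ\gamma_0\|_\infty$ is continuous at $(\Gamma,\gamma_0)$ whenever $\Gamma$ is continuous at each point of the compact set $\gamma_0(I)$. The continuous mapping theorem gives $\|\mathbb G_n\circ\hat\gamma_n-G_n\|_\infty=o_P(1)$, and also $G_n\xrightarrow{d}G$ in $L^1$. As $R_{1/r_n}$ is $K$-Lipschitz, (i) follows.

Under B2, apply (A.2) for the field $\hat v_n$ to $\hat\gamma_n$ and $\gamma^{g/r_n}$. This gives

$$\|r_n(\hat\gamma_n-\gamma_0)-R_{1/r_n}g\|_\infty\le e^{\omega_nT}\|G_n^g-g\|_1.$$

Hence, for each $g\in\mathcal C$,

$$\|r_n(\hat\gamma_n-\gamma_0)-R_{1/r_n}G_n\|_\infty\le(e^{\omega_nT}+K)\|G_n-g\|_1+o_P(1),$$

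and Lemma 2 yields (i).

In cases (ii) and (iii), Lemmas 3 and 4 show that $R_\varepsilon g(t)\to Rg(t)$ for all $g\in L^1$ and $t\in J$. Because $\|R_\varepsilon g\|_\infty\le K\|g\|_1$, the convergence holds in $\mathbb D$. Therefore, for each $g$,

$$\|R_{1/r_n}G_n-RG_n\|_{\mathbb D}\le C\|G_n-g\|_1+o(1).$$

Lemma 2 gives the expansion in (2.2), and continuity of $R:L^1\to\mathbb D$ gives the limit. In case (ii), $R$ is bounded and linear, so it preserves Gaussian laws. □

**Lemma 2.** *Let $Y_n\xrightarrow{d}Y$ in a Banach space, and let $K_n=O_P(1)$. Suppose $0\le D_n\le K_n\|Y_n-y\|+o_P(1)$ for each fixed $y$ in a dense set. Then $D_n=o_P(1)$.*

*Proof.* Fix $\alpha>0$. By tightness, finitely many open balls of radius $\alpha$, centred in the dense set, contain $Y$ with probability above $1-\alpha$. By the portmanteau theorem the same is eventually true of $Y_n$. On that event $D_n\le K_n\alpha+o_P(1)$. Let $\alpha\downarrow0$. □

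The next proof replaces the forcing by kicks at random times. The point is that the resulting error is uniform in $\varepsilon$. Randomised splitting is used in numerical analysis; see Eisenmann and Stillfjord (2022).

**Lemma 3.** *Let $\mathcal X$ be a Hilbert space. Suppose A1 holds and the derivatives in A2 exist directionally. Then $R_\varepsilon g(t)$ converges for all $g\in L^1$ and $t\in J$. Under A2 the limit is $\int_0^tU(t,s)g(s)\,ds$.*

*Proof.* The maps $R_\varepsilon$ are uniformly Lipschitz, so we may take $g\in\mathcal C$. Let $s_1<\dots<s_\nu$ be the points of a Poisson process on $I$ with rate $1/\delta$. Let $y_\varepsilon$ start at $x_0$, follow the unforced flow between these points, and jump by $\varepsilon\delta g(s_i)$ at $s_i$. Put $z=(\gamma^{\varepsilon g}-y_\varepsilon)/\varepsilon$. By (A.2), $\|z\|_\infty\le K\|g\|_\infty(T+\delta\nu)$, which has all moments.

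Applying (A.3) between jumps and expanding the square at each jump gives

$$\|z(t)\|^2\le2\int_0^t\big(\omega\|z\|^2+\langle z,g\rangle\big)+\sum_{s_i\le t}\big\{-2\delta\langle z(s_i-),g(s_i)\rangle+\delta^2\|g(s_i)\|^2\big\}.$$

The process $z(s-)$ is predictable, so the sum has expectation $E\int_0^t(-2\langle z,g\rangle+\delta\|g\|^2)$. The inner products cancel, and Grönwall's inequality yields

$$E\|z(t)\|^2\le\delta K^2\|g\|_2^2\quad\text{for every }\varepsilon>0.\tag{B.1}$$

Fix $t\in J$. Almost surely every $s_i$ lies in $J\setminus\{t\}$. Applying the chain rule from one jump to the next shows that $\{y_\varepsilon(t)-\gamma_0(t)\}/\varepsilon$ converges almost surely to some $\zeta_\delta$. This quotient is bounded by $K\delta\nu\|g\|_\infty$, so its mean converges too. Since $R_\varepsilon g(t)$ is deterministic, (B.1) gives

$$\limsup_{\varepsilon\downarrow0}\|R_\varepsilon g(t)-E\zeta_\delta\|\le\sqrt\delta\,K\|g\|_2.$$

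As $\delta$ is arbitrary, $R_\varepsilon g(t)$ is Cauchy. Under A2, linearity and the identity $U(t,s')U(s',s)=U(t,s)$ give $\zeta_\delta=\delta\sum_{s_i<t}U(t,s_i)g(s_i)$. Its mean is the stated integral. □

**Remark 1.** In Hilbert space, Theorem 1 extends to maximal monotone equations whose domain is not dense, such as constrained flows. Take $x_0$ in the closure of the domain, and define $\Phi_t$ on all of $\mathcal X$ by first projecting onto that convex set. In the proof above, project after each jump. This can only decrease $\|z\|$, so (B.1) is unchanged.

Without an inner product, we compare the forced curve with a whole family of unforced ones and average over the family. This adapts the doubling of variables of Kruzhkov (1970) and Bénilan (1972).

**Lemma 4.** *Suppose A1 and A2 hold and every $U(t,s)$ has dense range. Then $R_\varepsilon g(t)\to Rg(t)$ for all $g\in L^1$ and $t\in J$.*

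*Proof.* Consider forcings of the form

$$g(s)=U(s,s_0)h(s)\mathbf 1\{s>s_0\},$$

where $s_0\in J$ and $h$ is measurable with finitely many values. They are dense in $L^1$. To see this, fix a step function $g'$, a dense sequence $(\theta_j)$ and $\alpha>0$. For $s\in J$ with $s>s_0$, let $j(s)$ be the first index with $\|U(s,s_0)\theta_j-g'(s)\|<\alpha$. It is finite and measurable. Take $h(s)=\theta_{j(s)}\mathbf 1\{j(s)\le m\}$, with $m$ large and $s_0$ small. It therefore suffices to treat such $g$. Both $R_\varepsilon g$ and $Rg$ vanish up to time $s_0$.

Let $V$ be a nonzero finite-dimensional subspace containing the values of $h$. For $\theta\in V$ and $s\ge s_0$ put

$$z_\varepsilon(s,\theta)=\frac{\Phi_{s-s_0}(\gamma_0(s_0)+\varepsilon\theta)-\gamma_0(s)}\varepsilon,\qquad\Delta_\varepsilon(s,\theta)=\|R_\varepsilon g(s)-z_\varepsilon(s,\theta)\|.$$

The function $\Delta_\varepsilon$ is continuous, $K$-Lipschitz in $\theta$, and at most $K(\|g\|_1+\|\theta\|)$. Fix $\delta\in(0,1]$. By A2 and the form of $g$,

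$$e_\varepsilon(s,\theta):=\|z_\varepsilon(s,\theta)-z_\varepsilon(s,\theta-\delta h(s))-\delta g(s)\|\to0$$

boundedly, for all $\theta$ and all $s\in J$ with $s>s_0$. Inequality (A.1) shows that, as measures in $s$,

$$d\Delta_\varepsilon(s,\theta)\le\Big\{\omega\Delta_\varepsilon(s,\theta)+\frac{\Delta_\varepsilon(s,\theta-\delta h(s))-\Delta_\varepsilon(s,\theta)+e_\varepsilon(s,\theta)}\delta\Big\}ds.\tag{B.2}$$

Let $\rho$ be a smooth probability density on $V$ supported in $\{\|\theta\|\le\alpha\}$. Put

$$H(s)=\int_{s_0}^sh,\qquad\varphi(s,\theta)=\rho(\theta-H(s)),\qquad m_\varepsilon(s)=\int_V\Delta_\varepsilon\varphi\,d\theta.$$

Then $m_\varepsilon(s_0)\le\alpha$ and $\partial_s\varphi=-\partial_h\varphi$, where $\partial_h$ is the derivative in $\theta$ along $h(s)$. Multiply (B.2) by $\varphi$, integrate by parts in $s$, and translate $\theta$ in the shifted term. We obtain

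$$m_\varepsilon(t)\le\alpha+\omega\int_{s_0}^tm_\varepsilon+\int_{s_0}^t\!\int_V\Big[\Delta_\varepsilon\Big\{\frac{\varphi(s,\theta+\delta h)-\varphi(s,\theta)}\delta-\partial_h\varphi\Big\}+\frac{e_\varepsilon\varphi}\delta\Big]d\theta\,ds.$$

The expression in braces is uniformly $O(\delta)$ and is supported in a fixed bounded set. Its contribution is thus at most $C\delta$, with $C$ independent of $\varepsilon$ and $\delta$. The term containing $e_\varepsilon$ vanishes as $\varepsilon\downarrow0$. Grönwall's inequality gives $\limsup_\varepsilon m_\varepsilon(t)\le K(\alpha+C\delta)$.

Now $\Delta_\varepsilon(t,H(t))\le m_\varepsilon(t)+K\alpha$. Letting $\delta\downarrow0$ and then $\alpha\downarrow0$ shows that $\Delta_\varepsilon(t,H(t))\to0$. Hence, for $t\in J$ with $t>s_0$,

$$R_\varepsilon g(t)\to U(t,s_0)H(t)=\int_{s_0}^tU(t,s)U(s,s_0)h(s)\,ds=Rg(t).\qquad\square$$

The proofs of Theorems 2 and 4 share two observations.

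**Lemma 5.** *(1) If $M_t=D\Phi_t(x_0)$ exists in the Gâteaux sense and has dense range for almost every $t$, then A2 and A3 hold.*

*(2) Let $S_t$, $t\in I$, be bounded operators with $S_0=\mathrm{Id}$, $\|S_t-S_s\|\le C|t-s|$ and $\|S_t\theta\|\ge\|\theta\|/C$. Then every $S_t$ is invertible.*

*Proof.* (1) Let $J$ be the set of such times. For $s<t$ in $J$, the Lipschitz property gives

$$\Phi_{t-s}(\gamma_0(s)+\varepsilon M_s\theta)=\Phi_t(x_0+\varepsilon\theta)+o(\varepsilon)=\gamma_0(t)+\varepsilon M_t\theta+o(\varepsilon).$$

So the difference quotients of $\Phi_{t-s}$ converge to a linear map on a dense subspace. Being uniformly Lipschitz, they do so everywhere. Finally, $U(t,s)M_s=M_t$ shows that $U(t,s)$ has dense range.

(2) If $S_s$ is invertible, its inverse has norm at most $C$. A Neumann series then inverts $S_t$ for $|t-s|<C^{-2}$. Finitely many such steps cover $I$. □

*Proof of Theorem 2.* The field is bounded and Lipschitz on a tube around the compact set $\gamma_0(I)$. Multiplying by a Lipschitz cutoff makes it globally $\omega$-Lipschitz, with $\omega>0$, and leaves it unchanged on a smaller tube. This does not affect (a) or (b). Nor does it affect (c), since (A.2), applied up to the first exit time, keeps $\hat\gamma_n$ in the smaller tube with probability tending to one.

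We have $\|Q_\varepsilon u-Q_\varepsilon u'\|_\infty\le\omega\|u-u'\|_1$, and $Q_\varepsilon u$ is Lipschitz in $t$ with constant $\omega\|u\|_\infty$. In the norm $\|u\|_*=\sup_te^{-3\omega t}\|u(t)\|$, each $Q_\varepsilon$ is a $\frac13$-contraction fixing $0$. Moreover,

$$\frac{\Phi_\cdot(x_0+\varepsilon\theta)-\gamma_0}\varepsilon=(\mathrm{Id}-Q_\varepsilon)^{-1}\theta,\qquad R_\varepsilon g=(\mathrm{Id}-Q_\varepsilon)^{-1}\int_0^\cdot g.\tag{B.3}$$

*(b) implies (a) and (c).* For step functions $u$, (b) says that $Q_\varepsilon u(t)$ has a limit that is linear in $u$. Equicontinuity makes the convergence uniform in $t$, and approximation extends it to $u\in\mathcal C$. Fixed points of uniform contractions converge with the contractions, so $(\mathrm{Id}-Q_\varepsilon)^{-1}\to(\mathrm{Id}-Q)^{-1}$ pointwise. By (B.3), (a) holds and $R_\varepsilon g$ converges uniformly to a limit linear in $g$. Theorem 1(i) and Lemma 2, which do not use separability, now give (c) with the stated limit.

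*(a) implies (b).* Grönwall's inequality, used in both time directions, shows that $M_t=D\Phi_t(x_0)$ satisfies the hypotheses of Lemma 5(2). So $M_t$ is invertible, and A2 and A3 hold by Lemma 5(1). For $u(s)=M_s\theta$, (B.3) gives

$$Q_\varepsilon u(t)-Q_\varepsilon u(s)\to(M_t-M_s)\theta.$$

On a partition $(s_i)$ of $I$, let $u_x(s)=M_sM_{s_i}^{-1}x$ for $s_i\le s<s_{i+1}$. Then $Q_\varepsilon u_x(t)$ has a limit linear in $x$. As the mesh shrinks, $u_x\to x$ uniformly, and (b) follows.

*(c) implies (b).* Let $\mathcal G$ be the linear space of curves $\Gamma\circ\gamma_0$ with $\Gamma:\mathcal X\to\mathcal X$ bounded and Lipschitz. Apply (c) to the deterministic errors $\mathbb G_n=\Gamma$, with arbitrary $r_n$. This shows that $R_\varepsilon g$ has a limit $R_0g$ in $\mathcal C$ for each $g\in\mathcal G$.

Next take $\mathbb G_n=\Gamma_1+N\Gamma_2$, with $N$ standard normal and $g_2=\Gamma_2\circ\gamma_0\ne0$. Put $g_1=\Gamma_1\circ\gamma_0$ and $\chi(\lambda)=R_0(g_1+\lambda g_2)$. By (c), $\chi(N)$ is Gaussian. By (B.3), $\chi$ is bi-Lipschitz, so the support of this law is $\chi(\mathbb R)$. A Gaussian support is an affine subspace, and this one is homeomorphic to $\mathbb R$, so it is a line. Along that line $\chi$ is continuous and strictly monotone, and it carries one normal law to another. Hence $\chi$ is affine. Since $R_00=0$, the map $R_0$ is linear on $\mathcal G$.

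Suppose first that $\gamma_0$ is injective. Then $\mathcal G$ is dense in $L^1$, and the primitives of its elements are dense in $\mathcal C_0=\{u\in\mathcal C:u(0)=0\}$. So $(\mathrm{Id}-Q_\varepsilon)^{-1}$ converges on $\mathcal C_0$ to a linear map $S$. The contraction bound gives $\|S-\mathrm{Id}\|_*\le\frac12$, so $S$ is invertible on $\mathcal C_0$. For $u=S\eta$ we have

$$Q_\varepsilon u=Q_\varepsilon(\mathrm{Id}-Q_\varepsilon)^{-1}\eta+o(1)\to u-S^{-1}u.$$

Approximating the constant $x$ in $L^1$ by the curves $\min(ks,1)x$ gives (b).

If $\gamma_0$ is not injective, uniqueness makes it periodic or constant. Suppose it has least period $p>0$. The preceding argument on shorter intervals gives (b) for $t<p$. Equicontinuity extends this to $t=p$, and periodicity to all $t$.

Suppose finally that $\gamma_0$ is constant. For constant forcings $y$, write $R_0y(t)=\Lambda_ty$, so that $\Lambda_t$ is linear and $\|\Lambda_t-t\,\mathrm{Id}\|=O(t^2)$. The functions

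$$s\mapsto\{v_0(x_0+\varepsilon\Lambda_sy)-v_0(x_0)\}/\varepsilon$$

are uniformly Lipschitz, and their integrals over $[0,t]$ converge to $\Lambda_ty-ty$. They therefore converge pointwise, to a limit linear in $y$. As $\Lambda_s$ is invertible for small $s>0$, the field is Gâteaux differentiable at $x_0$, which gives (b). □

*Proof of Corollary 1.* Define $\hat Q_n$ like $Q_{1/r_n}$, with $\hat v_n$ in place of $v_0$. For constant $x$,

$$\hat Q_nx(t)-Q_{1/r_n}x(t)=\eta_n^x(t)-\eta_n^0(t)=o_P(1).$$

The step-function argument above, now with $O_P(1)$ Lipschitz constants, gives $\|\hat Q_nu-Qu\|_\infty=o_P(1)$ for each $u\in\mathcal C$. By Lemma 2, $\xi_n=(\mathrm{Id}-Q)^{-1}\eta_n^0$ satisfies $\xi_n=\eta_n^0+\hat Q_n\xi_n+o_P(1)$. The curve $r_n(\hat\gamma_n-\gamma_0)$ solves this equation without the remainder. By Grönwall's inequality the two differ by $o_P(1)$ until $\hat\gamma_n$ first strays a small fixed distance from $\gamma_0$. Since $\xi_n=O_P(1)$, the probability that it does so tends to zero. □

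*Proof of Theorem 3.* The weights are nonnegative, have mean one and sum to $n$. They satisfy $\kappa_n=n^{-1}\sum_iW_{ni}^2=O_P(1)$. We verify B2 for $\hat v_n^\circ$, and the choice $W_{ni}=1$ then covers $\hat v_n$. The dissipativity constant $n^{-1}\sum_iW_{ni}\omega(Z_i)$ has bounded mean.

Put $\mathbb G_n^\circ(x)=n^{-1/2}\sum_iW_{ni}\{f(x,Z_i)-Pf(x,\cdot)\}$, so that $v_0+\mathbb G_n^\circ/\sqrt n\subset\hat v_n^\circ$. For deterministic $u,u'\in\mathcal C$,

$$E\big(\|\mathbb G_n^\circ\circ u'-\mathbb G_n^\circ\circ u\|_2^2\mid W\big)\le\kappa_n\int_IP\|f(u'(t),\cdot)-f(u(t),\cdot)\|^2\,dt.\tag{B.4}$$

By B3 and compactness of $u(I)$, the integral tends to zero as $u'\to u$ uniformly.

Let $u_k$ be strong approximants of $u=\gamma^{g/\sqrt n}$, with forcings $g_k$. Each $u_k$ is a strong solution for $\hat v_n^\circ$ with forcing $g_k-\mathbb G_n^\circ\circ u_k/\sqrt n$. For fixed $n$, (B.4) shows that these forcings converge in $L^1$ almost surely along a subsequence. So $u$ solves the equation in B2 with $G_n^g=\mathbb G_n^\circ\circ u$. A second use of (B.4) gives $\|G_n^g-G_n^\circ\|_1=o_P(1)$, where $G_n^\circ=\mathbb G_n^\circ\circ\gamma_0$.

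The curves $Y_i=f(\gamma_0,Z_i)-Pf(\gamma_0,\cdot)$ are i.i.d., centred and square integrable in the Hilbert space $L^2$. Hence $G_n=n^{-1/2}\sum_iY_i$ has a centred Gaussian limit $G$. Let $\Pi$ be a finite-rank orthogonal projection of $L^2$. The bootstrap central limit theorem for a finite-dimensional mean with finite variance gives $c\,\Pi(G_n^\circ-G_n)\xrightarrow[W]{p}\Pi G$ (Bickel and Freedman, 1981; van der Vaart and Wellner, 1996, Lemma 2.9.5). Also,

$$E\big(\|(\mathrm{Id}-\Pi)(G_n^\circ-G_n)\|_2^2\mid W\big)=(\kappa_n-1)\,E\|(\mathrm{Id}-\Pi)Y_1\|_2^2.$$

Letting $\Pi$ increase to the identity yields $c(G_n^\circ-G_n)\xrightarrow[W]{p}G$. Consequently $G_n$ and $G_n^\circ-G_n$ converge jointly to independent limits, and $G_n^\circ$ converges weakly. This completes the verification of B2.

Theorem 1 now gives $\sqrt n(\hat\gamma_n-\gamma_0)\xrightarrow{d}RG$. Subtracting the two expansions and using linearity,

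$$\sqrt n(\hat\gamma_n^\circ-\hat\gamma_n)=R(G_n^\circ-G_n)+o_P(1).$$

By Markov's inequality the remainder is also negligible conditionally on the data, in probability. Since $R$ is Lipschitz, the bootstrap claim follows. □

*Proof of Theorem 4.* The set of $(t,x)$ at which $\Phi_t$ is not Gâteaux differentiable is Borel. Indeed, by the Lipschitz property, existence and linearity of the derivative can be tested on countably many directions and rational $\varepsilon$. By (F4), each of its $t$-sections is null. Fubini's theorem, applied to each nondegenerate Gaussian measure, gives the first claim. Lemma 5(1) gives the second. Below, $\ell$ is the Lipschitz constant of $b$ and $M_t=D\Phi_t(x_0)$.

*Case (i).* Take $x_0$ as in the first claim, and put

$$y_\varepsilon(t)=e^{-tL}\{\Phi_t(x_0+\varepsilon\theta)-\gamma_0(t)\}/\varepsilon.$$

Duhamel's formula gives $y_\varepsilon(0)=\theta$ and $\|\dot y_\varepsilon\|\le C\|y_\varepsilon\|$, with $C=\ell\sup_{|t|\le T}\|e^{tL}\|^2$. Hence $e^{-CT}\|\theta\|\le\|y_\varepsilon(t)\|\le e^{CT}\|\theta\|$, and $y_\varepsilon$ is Lipschitz in $t$ with constant $Ce^{CT}\|\theta\|$. So $M_t$ exists for every $t$, and $S_t=e^{-tL}M_t$ satisfies the hypotheses of Lemma 5(2). Thus $M_t$ is invertible, and A2 and A3 hold. Similarly, the curves $e^{-tL}R_\varepsilon g(t)$ are equicontinuous, so their convergence on $J$ implies uniform convergence on $I$.

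*Case (ii).* Absorbing a multiple of the identity into $b$, we may assume $A=-L\ge0$. The map $x\mapsto b(\Phi_\cdot(x))$ is Lipschitz into the Hilbert space $L^2$. By (F4), at almost every $x_0$ it has a Gâteaux derivative $\theta\mapsto q_\theta$. Passing to the limit in Duhamel's formula shows that $M_t$ exists for every $t$, with

$$M_t\theta=e^{tL}\theta+\int_0^te^{(t-s)L}q_\theta(s)\,ds,\qquad\|q_\theta(s)\|\le\ell\|M_s\theta\|\ \text{ for almost every }s.$$

Fix a dense sequence $(\theta_j)$. Outside one null set of times, the inequality holds for all finite rational combinations of the $\theta_j$, and hence for all finite real ones. So $B(s)M_s\theta_j=q_{\theta_j}(s)$ defines an operator of norm at most $\ell$ on the closure of the range of $M_s$. Extend it by zero on the orthogonal complement. The Gram–Schmidt procedure applied to $(M_s\theta_j)_j$ shows that $B$ is strongly measurable, and by separability so is $B^*$. Each curve $w(s)=M_s\theta_j$ solves $\dot w=-Aw+B(s)w$.

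Let $y_0$ be orthogonal to the range of $M_t$, and solve

$$\dot y(s)=-Ay(s)+B(t-s)^*y(s),\qquad y(0)=y_0,$$

on $[0,t]$. By (F3) we may differentiate $\langle M_s\theta_j,y(t-s)\rangle$ on $(0,t)$, and the derivative is zero. Thus $\langle\theta_j,y(t)\rangle=\langle M_t\theta_j,y_0\rangle=0$ for all $j$, so $y(t)=0$.

We deduce that $y_0=0$ by the backward uniqueness argument of Bardos and Tartar (1973). Suppose otherwise, and let $s_*>0$ be the first zero of $y$. Write $\dot y=-Ay+p$, where $\|p\|\le\ell\|y\|$. On $(0,s_*)$ put $\mu=\|A^{1/2}y\|^2/\|y\|^2$ and $r=Ay-\mu y$. Since $r\perp y$,

$$\dot\mu=\frac{2\langle r,\dot y\rangle}{\|y\|^2}=\frac{-2\|r\|^2+2\langle r,p\rangle}{\|y\|^2}\le\frac{\ell^2}2,\qquad\frac d{ds}\log\|y\|\ge-\mu-\ell.$$

So $\log\|y\|$ is bounded below on $[s_*/2,s_*)$, a contradiction. Hence $M_t$ has dense range, and A2 and A3 hold.

Finally, $R_\varepsilon g-\int_0^\cdot e^{(\cdot-s)L}g(s)\,ds$ starts at zero and solves $\dot y=-Ay+p_\varepsilon$, with $\|p_\varepsilon\|_\infty\le\ell K\|g\|_1$. By (F3) these curves are equicontinuous, so $R_\varepsilon g$ converges uniformly. □

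*Proof of Corollary 2.* Suppose $\mathcal X$ has the RNP. By the cutoff used for Theorem 2, each initial point whose curve exists on $I$ has a neighbourhood on which the flow agrees with that of a globally Lipschitz field. Countably many such neighbourhoods cover all these points. On each, the proof of Theorem 4(i) with $L=0$ gives statement (a) of Theorem 2 almost everywhere, and hence (c).

If $\mathcal X$ lacks the RNP, write $\mathcal X=\mathbb R\oplus\mathcal Y$. Then $\mathcal Y$ lacks it too. By (F4) there is a Lipschitz $\phi:\mathbb R\to\mathcal Y$ that is differentiable nowhere in $(0,1)$. The field $v_0(s,y)=(0,\phi(s))$ has flow $\Phi_t(s,y)=(s,y+t\phi(s))$. So (a), and therefore (c), fails throughout the open set $(0,1)\times\mathcal Y$. □

*Proof of Proposition 1.* Let $(e_j)$ be the Karhunen–Loève basis, so that the $\langle X,e_j\rangle$ are independent with standard deviations at least $1/(\pi j)$. Suppose there is a tight limit on a ball $\mathcal B$. Then the functions $h_x=\langle f(x,\cdot),e_1\rangle$, $x\in\mathcal B$, index a tight Gaussian process. By Sudakov's theorem, their covering numbers in the standard deviation metric satisfy $\alpha^2\log N(\alpha)\to0$ as $\alpha\downarrow0$ (Ledoux and Talagrand, 1991, Corollary 3.19).

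Below, the constants $c_i>0$ depend only on $\mathcal B$. Take $x,x'\in\mathcal B$, and put $\sigma^2=E\langle x-x',X\rangle^2$ and $\Delta=h_x-h_{x'}$. Then $|\Delta|=|\langle X,e_1\rangle|$ when $Y$ lies between $\langle x,X\rangle$ and $\langle x',X\rangle$, and $\Delta=0$ otherwise. For small $c_1$, the event

$$|\langle X,e_1\rangle|\ge c_1,\qquad|\langle x-x',X\rangle|\ge c_1\sigma,\qquad\|X\|\le1/c_1$$

has probability at least $1/2$. Integrating over $Y$ gives $E\Delta^2\ge c_2\sigma$. Also $\Delta=0$ whenever $Y>\|X\|\sup_{\mathcal B}\|x\|$, an event of probability $c_3$. The Cauchy–Schwarz inequality then gives $\operatorname{var}\Delta\ge c_3E\Delta^2\ge c_2c_3\sigma$.

By a volume comparison, the central slice of $\mathcal B$ parallel to $e_1,\dots,e_k$ contains $2^k$ points separated by half the radius. For any two of them, $\sigma\ge c_4/k$. Hence $N(c_5k^{-1/2})\ge2^k$ for every $k$, which contradicts Sudakov's theorem. □
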